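\documentclass[11pt]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]

\def\C{\mathbb{C}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\pf}{\noindent Proof: }
\newcommand{\eop}{\hspace*{\fill}$\square$\medskip}

\begin{document}

\title[Sampling a Multidimensional System]{A Sampling Theorem for Discrete Multidimensional Systems, and the Uncomputability of the Least Sampling Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sublattice of $\Z^n$ is characteristic for a system of linear partial difference equations with constant complex coefficients if every solution is determined by its values on the sublattice. We attach to each system an explicit number $r_0$, which is at most $2d+1$ when the characteristic variety is smooth of dimension $d$. For $r \geqslant r_0$, the sublattice generated by $r$ random vectors is almost surely characteristic unless a congruence prevents it. We give a formula for the limiting probability, and a criterion for it to be positive. For scalar systems the threshold is exact: the probability is zero for $r<r_0$. In contrast, for any fixed $d \geqslant 3$ and $r \geqslant d+2$, no algorithm decides whether a smooth scalar system of dimension $d$ with rational coefficients has a characteristic sublattice of rank at most $r$.
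\end{abstract}

\maketitle

\section{introduction}

In this paper we ask on which sublattices of $\Z^n$ a discrete multidimensional system, or $n$-D system, can be sampled without loss. A sublattice $\bS$ is called {\it characteristic} if two trajectories that agree on $\bS$ agree everywhere. Restriction then identifies the system with a system on $\bS$, and each value of a trajectory is a fixed linear combination of finitely many samples. If $\bS$ has rank $r<n$, the number of independent variables has been lowered from $n$ to $r$, and no new attribute has been introduced.

Pal and Shankar \cite{ps} prove that every $n$-D system is the extension of a system on a unique coarsest sublattice, and they propose this sublattice as a measure of complexity. It determines the {\it set} of trajectories, which is a product with one factor for each coset. For the same reason it does not determine an individual trajectory of a nonzero system, unless it is all of $\Z^n$. Consider for instance the discrete Laplace equation $\sigma_1+\sigma_1^{-1}+\sigma_2+\sigma_2^{-1}-4$. Its lattice in the sense of \cite{ps} is $\Z^2$. Yet a solution is determined by its values on the sublattice where $x_1+x_2$ is even, as each remaining value is the mean of four of these. It is this second kind of reduction that we study.

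Characteristic sets go back to Valcher \cite{v}. The closest work to ours is that of Mukherjee and Pal \cite{mp}. They give an algebraic test for a given sublattice to be characteristic. They also show that an autonomous system of Krull dimension $d$ is determined by its values on finitely many translates of a sublattice of rank $d$, and that smaller rank does not suffice. We ask when the translates can be dispensed with. In which ranks are there characteristic sublattices, how common are they, and can the least rank be found?

We now describe the answers. Let $V \subset (\C^*)^n$ be the characteristic variety of the system, $D$ the set of ratios of two points of $V$, and $\Theta$ the union of the tangent spaces of $V$, translated to the identity. Put
\[ r_0 = \max\{\dim D+1,\ \dim \Theta\}. \]
If $V$ is smooth of dimension $d$, then $r_0 \leqslant 2d+1$, however large $n$ may be. Let $\bS$ be generated by $r$ integer vectors drawn uniformly from a box whose size tends to infinity.

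\smallskip
\noindent {\it The sampling theorem} (Theorem \ref{main}). If $\bS$ is characteristic, then so is each of the full rank sublattices $\bS+m\Z^n$, and these are congruence conditions on the generators. For every system and every $r \geqslant r_0$, the converse holds with probability one. The probability that $\bS$ is characteristic is the infimum of the probabilities modulo $m$, and we determine when it is positive. It equals 1 if no two points of $V$ differ by a point of finite order.

\smallskip
\noindent {\it Sharpness} (Theorem \ref{sharp}). For every scalar system and every $r<r_0$, the probability is 0.

\smallskip
\noindent {\it Undecidability} (Theorem \ref{undec}). Let $d \geqslant 3$ and $r \geqslant d+2$, or let $(d,r)=(2,4)$. For smooth scalar systems of dimension $d$ with rational coefficients, on a suitable fixed $\Z^n$, the existence of a characteristic sublattice of rank at most $r$ is undecidable. If $d \geqslant 4$ and $r \geqslant 2d+1$, this is so even when $V$ is irreducible.

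\smallskip
Thus the least rank of a characteristic sublattice cannot be computed. The third result also shows why the first has to be statistical: above the threshold, the congruence conditions can be solvable for every $m$ although no characteristic sublattice of rank $r$ exists.

The number $2d+1$ is that of Whitney's embedding theorem, and the congruence conditions are an $n$-D form of the condition of Kalman, Ho and Narendra \cite{khn} for non-pathological sampling. Whitney's count of parameters is not available here, because sublattices do not vary in continuous families. We use heights of algebraic numbers in its place, to show that a variety meets a random algebraic subgroup of large codimension only in points of finite order (Proposition \ref{torsion}). This is a weak statement of Zilber--Pink type. For subgroups of dimension one and varieties over $\overline{\Q}$, it follows from the theorem of Bombieri and Zannier on Schinzel's conjecture \cite{bmz2}; see \cite{als} for conditional work in higher dimension. Proofs of the Zilber--Pink conjecture have recently been announced (see the introduction of \cite{do}). We do not use them, as the statement we need has a short proof by the method of Bombieri, Masser and Zannier \cite{bmz1} and Habegger \cite{h}. Dill and Gallinaro \cite{dg} study random monomial maps with a different aim, namely their surjectivity on a nondegenerate variety. Our undecidability proofs use von Staudt's device of expressing arithmetic by incidences. Christ et al.\ \cite{c} related rank conditions on subgroups to Hilbert's tenth problem over $\Q$; here we reach the problem over $\Z$.

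The paper is arranged as follows. Section 2 gives a geometric test for a sublattice to be characteristic. Section 3 contains the number theory. We prove the sampling theorem and its sharpness in Section 4, and the undecidability theorem in Section 5.

\section{characteristic sublattices}

We keep to the setting of \cite{ps}, over the field $\C$. Let $A=\C[\sigma_1^{\pm1},\ldots,\sigma_n^{\pm1}]$ act by shifts on functions on $\Z^n$. A submodule $P \subsetneq A^k$ defines the system of all $f:\Z^n \rightarrow \C^k$ that are annihilated by $P$. Let $M=A^k/P$. The trajectories are the $\C$-linear forms on $M$, the number $f_j(x)$ being the value of the form on $\sigma^x$ times the $j$-th generator. The system is {\it scalar} if $k=1$. For a sublattice $\bS \subset \Z^n$, let $A_S$ be the span of the $\sigma^x$, $x \in \bS$.

\begin{definition} A sublattice $\bS$ is characteristic for the system if $0$ is the only trajectory that vanishes on $\bS$.
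\end{definition}

A sublattice that contains a characteristic one is clearly characteristic. The next lemma is the algebraic test of \cite{mp}.

\begin{lemma}\label{onto} $\bS$ is characteristic if and only if $A_S^k \rightarrow M$ is surjective.
\end{lemma}
\pf The trajectories that vanish on $\bS$ are the linear forms on the cokernel. \eop

Let $T=(\C^*)^n$, and let $T[m]$ be its subgroup of points of order dividing $m$. Let $\fa$ be the annihilator of $M$. The {\it characteristic variety} is the closed subscheme $V \subset T$ defined by $\fa$. Its dimension $d$ is the dimension of the system, and we call the system smooth, or irreducible, if the scheme $V$ is so. For $z \in V$, let
\[ \Theta_z=\Big\{\xi \in \C^n ~\Big|~ \sum_i \xi_i z_i \frac{\partial a}{\partial \sigma_i}(z)=0 \text{ for all } a \in \fa\Big\}. \]
This is the Zariski tangent space at $z$, translated to $1 \in T$.

\begin{definition} Let $D=\{z/z' ~|~ z,z' \in V\}$ and $\Theta=\bigcup_{z \in V}\Theta_z$. The threshold of the system is $r_0=\max\{\dim D+1, \dim \Theta\}$. A resonance is a point of $D \setminus \{1\}$ of finite order.
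\end{definition}

The sets $D$ and $\Theta$ are constructible, and $d \leqslant \dim D \leqslant 2d$. For a smooth system $\Theta$ is an image of the tangent bundle of $V$, and therefore $r_0 \leqslant 2d+1$.

To a sublattice $\bS$ we attach the group $H(\bS)=\{z \in T ~|~ z^x=1 \text{ for all } x \in \bS\}$, and its tangent space $\bS^\perp \subset \C^n$. Note that $H(\bS+m\Z^n)=H(\bS) \cap T[m]$. If $\phi$ is an $r \times n$ integer matrix with rows $\phi_1,\ldots,\phi_r$, we write $\bS_\phi$ for the sublattice that they generate. We also write $\phi$ for the homomorphism $z \mapsto (z^{\phi_1},\ldots,z^{\phi_r})$, whose kernel is $H_\phi=H(\bS_\phi)$. For a scalar system, Lemma \ref{onto} says that {\it $\bS_\phi$ is characteristic if and only if $\phi:V \rightarrow (\C^*)^r$ is a closed immersion}.

\begin{proposition}\label{test} Consider the conditions
\begin{center}
{\rm (a)} $A/\fa$ is a finitely generated $A_S$-module, \qquad {\rm (b)} $\Theta \cap \bS^\perp=\{0\}$.
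\end{center}
(i) If {\rm (a)} and {\rm (b)} hold, and $H(\bS) \cap D \subset H(\bS')$ for some characteristic sublattice $\bS'$, then $\bS$ is characteristic.

\noindent (ii) For a scalar system, $\bS$ is characteristic if and only if {\rm (a)} and {\rm (b)} hold and $H(\bS) \cap D=\{1\}$.
\end{proposition}
\pf (i) Let $\fn$ be a maximal ideal of $A_S$. By (a), the algebra $A/(\fa+\fn A)$ is finite dimensional. Its points $z^{(1)},\ldots,z^{(l)}$ lie in $V$ and in a single coset of $H(\bS)$. Its tangent space at $z^{(i)}$ is $\Theta_{z^{(i)}} \cap \bS^\perp=0$, so the algebra is $\C^l$. The ratios of the $z^{(i)}$ lie in $H(\bS) \cap D$, and hence in $H(\bS')$. Thus for $x \in \bS'$ the image of $\sigma^x$ in this algebra is a constant, and $\sigma^x$ acts on $M/\fn M$ as a scalar. As $A_{S'}^k \rightarrow M$ is surjective, so is $\C^k \rightarrow M/\fn M$. This holds for all $\fn$, and $M$ is finitely generated over $A_S$. By Nakayama's lemma, $A_S^k \rightarrow M$ is surjective.

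(ii) The conditions suffice by (i), with $\bS'=\Z^n$. They are necessary because a closed immersion is finite, and injective on tangent spaces and on points. \eop

Conditions (a) and (b) always hold when $\bS$ has full rank.

\medskip
\noindent {\bf Example 2.1.} Let $a=\sigma_1+\sigma_1^{-1}+\sigma_2+\sigma_2^{-1}-4$. A point $u$ is in $D$ if and only if $a(z)=a(uz)=0$ has a solution in $T$. If $u_2 \neq u_1^{\pm1}$, the parts of the two equations along an edge of their Newton polygon have no common zero, and there is a solution by Bernstein's theorem \cite{b}. If $u=(s,s)$ with $s \neq -1$, a solution is given by $z_1+z_2=4/(1+s)$, $z_1z_2=1/s$; the case $u=(s,s^{-1})$ is symmetric. Finally $a(z)+a(-z)=-8$. Hence $D=T \setminus \{(-1,-1)\}$, and the even sublattice is the only proper characteristic sublattice of the Laplace equation.

\medskip
We can say exactly when such finiteness occurs. A {\it torsion coset} is a translate of a subtorus by a point of finite order. We use Laurent's theorem \cite{l}: {\it the Zariski closure of any set of points of finite order in $T$ is a finite union of torsion cosets}.

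\begin{proposition} A scalar system has infinitely many characteristic sublattices if and only if some subtorus of dimension one meets $D$ in a finite set.
\end{proposition}
\pf If $T_1$ is such a subtorus, then $T_1 \cap T[p]$ meets $D$ only in $1$ for all large primes $p$, and Proposition \ref{test} (ii) applies. Conversely, suppose that there are infinitely many characteristic $\bS$. If one has rank less than $n$, then $H(\bS)$ contains the required subtorus. Otherwise the union $E$ of the groups $H(\bS)$ is an infinite set of points of finite order, it is stable under taking powers, and $E \cap D=\{1\}$. Let $\zeta T'$ be a component of $\overline{E}$ of largest dimension. Taking a power shows that $T' \subset \overline{E}$, so $T'$ is also a component, and $E \cap T'$ is dense in it. The constructible set $D \cap T'$ therefore lies in the zeros of a nonzero Laurent polynomial on $T'$. This polynomial remains nonzero on some subtorus of dimension one. \eop

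\section{random sublattices}

Fix $r \geqslant 1$. The {\it density} of a set of $r \times n$ integer matrices is the limit, as $N \rightarrow \infty$, of its proportion among the matrices with entries in $[-N,N]$. Upper and lower densities are defined likewise, and {\it almost all} means all outside a set of density 0. A nonzero polynomial of degree $e$ vanishes on a proportion at most $e/(2N+1)$ of these matrices. Thus a nonempty Zariski open condition on complex matrices holds for almost all $\phi$. Subvarieties in this section are closed and reduced, but may be reducible.

For a place $v$ of a number field $K$, let $|\cdot|_v$ extend the usual absolute value of $\Q$ below it, and let $n_v=[K_v:\Q_v]/[K:\Q]$. The Weil height of $y \in K^*$ is $h(y)=\frac12\sum_v n_v \big|\log|y|_v\big|$. For $z \in (K^*)^n$, put $u_v(z)=(\log|z_1|_v,\ldots,\log|z_n|_v) \in \R^n$. The idea of the first lemma, that valuations on a variety lie near finitely many subspaces, is that of Bieri and Groves \cite{bg}.

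\begin{lemma}\label{finite} Let $W \subset T$ be a subvariety with $\dim W \leqslant r$.

\noindent (i) For almost all $\phi$, the map $\phi:W \rightarrow (\C^*)^r$ is finite.

\noindent (ii) Suppose that $W$ is defined over $\Q$, and let $\eta>0$. There is a constant $c$ such that, for all $\phi$ outside a set of upper density at most $\eta$, this map is finite and $\sum_v n_v\|u_v(z)\| \leqslant c$ for every $z \in W \cap H_\phi$.
\end{lemma}
\pf For each set $J$ of $r+1$ indices, choose a nonzero polynomial $a_J$ in the variables $z_j$, $j \in J$, that vanishes on $W$. In case (ii) choose it over $\Q$. For each $J$ select a difference of two distinct exponents of $a_J$, and let $Q$ be the matrix with these rows (it has no rows if $n \leqslant r$). There are finitely many such $Q$. The kernel $E_Q \subset \R^n$ of $Q$ does not project onto any $\R^J$, so $\dim E_Q \leqslant r$. Hence almost all $\phi$ are injective on every $E_Q$.

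(i) Take such a $\phi$. Let $v$ be a valuation of the function field of a component of $W$ that is nonnegative on $\C[z^{\pm\phi_1},\ldots,z^{\pm\phi_r}]$. It vanishes on the units of this ring, so $\phi$ annihilates the vector $(v(z_1),\ldots,v(z_n))$. Two terms of each $a_J$ have equal value, so some $Q$ annihilates this vector as well. Together $\phi$ and $Q$ have rank $n$, and the vector is 0. As this holds for all such $v$, the $z_i^{\pm1}$ are integral over the ring.

(ii) Consider the real matrices in the unit cube for which $\|\phi e\| \leqslant \gamma\|\phi\|$ for some unit vector $e$ in some $E_Q$. They form a compact set, which decreases to a null set as $\gamma \rightarrow 0$. So we can fix $\gamma>0$ such that, outside a set of upper density at most $\eta$, we have $\|\phi e\| > \gamma\|\phi\|\|e\|$ for all nonzero $e \in \bigcup E_Q$. For these $\phi$ the map is finite, and the points $z$ of $W \cap H_\phi$ are algebraic.

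Let $v$ lie over the place $p$ of $\Q$. As $a_J(z)=0$, its two largest terms have the same absolute value if $p$ is finite, and have bounded ratio if $p=\infty$. Hence $u_v(z)=e+e'$, with $e$ in some $E_Q$ and $\|e'\| \leqslant c_p$. Here $c_p$ depends only on $p$ and the $a_J$, and is 0 for all but finitely many $p$. From $\phi u_v(z)=0$ we get $\gamma\|e\| \leqslant \|e'\|$. Thus we may take $c=(1+\gamma^{-1})\sum_p c_p$. \eop

We need the following consequence of Delsinne's theorem \cite[Th\'eor\`eme 1.6]{d}, where $\Q^{ab}$ is the field generated by all roots of unity. {\it For $s \geqslant 1$ and $\epsilon>0$ there is $c(s,\epsilon)>0$ such that any multiplicatively independent algebraic numbers $y_1,\ldots,y_s$ satisfy}
\begin{equation}\label{del}
h(y_1)\cdots h(y_s) \geqslant c(s,\epsilon)\,[\Q^{ab}(y_1,\ldots,y_s):\Q^{ab}]^{-1-\epsilon}.
\end{equation}

\begin{proposition}\label{torsion} Let $W \subset T$ be a subvariety with $\dim W<r$. For almost all $\phi$, every point of $W \cap H_\phi$ has finite order.
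\end{proposition}
\pf Suppose first that $W$ is defined over $\overline{\Q}$. Adjoining its conjugates, we may assume that it is defined over $\Q$. Fix $\eta>0$, and put $\epsilon=1/(2rn^2)$. Implied constants depend only on $W$, $r$ and $\eta$. Let $\phi$ have entries in $[-N,N]$ and satisfy the conclusion of Lemma \ref{finite} (ii), and suppose that $z \in W \cap H_\phi$ has infinite order. Let $\delta=[\Q^{ab}(z):\Q^{ab}]$. The finite set $W \cap H_\phi$ contains the conjugates of $z$, so $\delta \ll N^r$ by B\'ezout's theorem. Let
\[ \Lambda=\{\lambda \in \Z^n ~|~ z^\lambda \text{ is a root of unity}\}. \]
It is a saturated sublattice containing $\bS_\phi$, of rank $n-s$ with $s \geqslant 1$. Let $\Delta$ be its covolume.

We first bound $\Delta$ in terms of $\delta$. Let $\pi$ be the orthogonal projection of $\R^n$ onto the orthogonal complement of $\Lambda$. Every $u_v(z)$ lies in this complement, so $h(z^\mu) \ll \|\pi\mu\|$ for $\mu \in \Z^n$. The lattice $\pi(\Z^n)$ has rank $s$ and covolume $1/\Delta$. By Minkowski's second theorem, there are $\mu_1,\ldots,\mu_s \in \Z^n$ with independent projections and $\prod\|\pi\mu_i\| \ll 1/\Delta$. The $z^{\mu_i}$ are multiplicatively independent, and (\ref{del}) gives
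\begin{equation}\label{lower} \Delta \ll \delta^{1+\epsilon}. \end{equation}

Next we bound $\delta$. By Minkowski's theorem again, choose independent $\lambda_1,\ldots,\lambda_{n-s} \in \Lambda$, in order of increasing length, with $\prod\|\lambda_i\| \ll \Delta$. Let $W_0$ be a $\Q^{ab}$-irreducible component of $W$ through $z$. Let $W_i$ be a $\Q^{ab}$-irreducible component, through $z$, of $\{y \in W_{i-1} ~|~ y^{\lambda_i}=z^{\lambda_i}\}$. Call $i$ {\it idle} if $W_i=W_{i-1}$. If $i$ is not idle, the dimension drops by one and $\deg W_i \ll \|\lambda_i\|\deg W_{i-1}$. A positive multiple of each row of $\phi$ is an integer combination of the $\lambda_i$, so $\phi(W_{n-s})$ is finite. Hence $W_{n-s}$ is finite, and consists of the $\delta$ conjugates of $z$ over $\Q^{ab}$. Thus $\delta \ll \prod_{i \text{ not idle}}\|\lambda_i\|$, and by (\ref{lower}),
\[ \prod_{i \text{ idle}}\|\lambda_i\| \ll \Delta/\delta \ll \delta^\epsilon \ll N^{r\epsilon}. \]

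Let $j$ be the last idle index, or 0 if there is none. Then $\lambda_1,\ldots,\lambda_j$ all have length $O(N^{r\epsilon})$, so there are $O(N^{1/2})$ possibilities for this list. The dimension drops at every step after the $j$-th, so $n-s \leqslant j+\dim W<j+r$. The rows of $\phi$ together with $\lambda_1,\ldots,\lambda_j$ lie in $\Lambda$, and therefore have rank less than $\min\{n,j+r\}$. For a fixed independent list, this forces $\phi$ to be a zero of a nonzero polynomial of degree at most $n$. The proportion of such $\phi$, over all lists, is $O(N^{-1/2})$. As $\eta$ was arbitrary, the proposition holds for $W$.

In general $W$ is defined over an algebraically closed field $K \subset \C$ of finite transcendence degree, and we use induction on this degree. Let $K_0 \subset K$ be algebraically closed, of transcendence degree one less. The smallest subvariety $W'$ that is defined over $K_0$ and contains $W$ has dimension at most $\dim W+1 \leqslant r$. By Lemma \ref{finite} (i), for almost all $\phi$ the set $W' \cap H_\phi$ is finite, and so consists of $K_0$-points. Then $W \cap H_\phi$ lies in the Zariski closure of $W \cap (K_0^*)^n$. This closure is defined over $K_0$ and has dimension less than $r$, so the induction hypothesis applies to it. \eop

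It remains to control the orders of these points. Let $E$ be a set of points of finite order with $\dim \overline{E}<r$. Let $\zeta_iT_i$ be the components of $\overline{E}$, and fix $m_0 \geqslant 1$ with $\zeta_i^{m_0}=1$ for all $i$. Let $L_i \subset \Z^n$ be the lattice of one-parameter subgroups of $T_i$, and let $g_i(\phi)$ be the greatest common divisor of the maximal minors of $\phi:L_i \rightarrow \Z^r$ (it is 1 if $L_i=0$). Put
\[ m(\phi)=m_0\prod_i g_i(\phi). \]
We say that $\phi$ is {\it transversal} to $E$ if it is injective on every $L_i$, that is, if $m(\phi) \neq 0$. Almost all $\phi$ are transversal. For these, $g_i(\phi)$ is the order of $T_i \cap H_\phi$, by the Smith form. If $z \in \zeta_iT_i \cap H_\phi$, then $z^{m_0} \in T_i \cap H_\phi$, and hence
\begin{equation}\label{order} E \cap H_\phi \subset T[m(\phi)]. \end{equation}

\begin{lemma}\label{sieve} (i) For every $\eta>0$ there is $m \geqslant 1$ such that $m(\phi)$ divides $m$ outside a set of upper density at most $\eta$.

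\noindent (ii) If $\psi$ is transversal, then the $\phi$ with $m(\phi)=m(\psi)$ and $\phi \equiv \psi \pmod{m(\psi)}$ have positive lower density.
\end{lemma}
\pf Let $Y$ be the scheme of matrices that fail to be injective on some $L_i$. As $\dim T_i<r$, it has codimension at least 2, and $|Y(\mathbb{F}_p)|=O(p^{rn-2})$. A prime $p$ divides some $g_i(\phi)$ exactly when $\phi$ reduces into $Y(\mathbb{F}_p)$. We use Ekedahl's sieve (\cite{e}; see also \cite[Lemma 5.1]{p}): {\it for $Y$ of codimension at least 2, the upper density of the integer points that reduce into $Y(\mathbb{F}_p)$ for some $p>y$ tends to 0 as $y \rightarrow \infty$}.

(i) Choose $y$ for which this upper density is less than $\eta/2$. For each $p \leqslant y$, the density of the $\phi$ with $p^e \mid g_i(\phi)$ tends to 0 as $e \rightarrow \infty$, because the zeros of a nonzero polynomial have measure 0 in $\Z_p^{rn}$. So $m(\phi)$ is nonzero and bounded outside a set of upper density at most $\eta$.

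(ii) Choose $y \geqslant m(\psi)$ with $\sum_{p>y}|Y(\mathbb{F}_p)|p^{-rn}<1/2$, and put $q=m(\psi)\prod_{p \leqslant y}p$. By the Chinese remainder theorem, the $\phi \equiv \psi \pmod q$ that avoid $Y(\mathbb{F}_p)$ for $y<p \leqslant y'$ have density at least $q^{-rn}/2$. Letting $y' \rightarrow \infty$, the sieve gives the same bound for the lower density of those that avoid it for all $p>y$. For such $\phi$ we have $g_i(\phi)=g_i(\psi)$. Indeed, neither has a prime factor greater than $y$, and each $p \leqslant y$ divides $q$ to a higher power than it divides $g_i(\psi)$. \eop

Taking for $E$ the points of finite order of $W$, we obtain the following.

\begin{corollary}\label{bounded} If $\dim W<r$ and $\eta>0$, there is an $m$ such that $W \cap H_\phi \subset T[m]$ outside a set of upper density at most $\eta$.
\end{corollary}

\section{the sampling theorem}

We return to a system defined by $P \subsetneq A^k$. For $r \geqslant r_0$, transversality and the number $m(\phi)$ now refer to the set $E$ of points of finite order in $D$. The sublattice $\bS_\phi+m\Z^n$ depends only on $\phi$ modulo $m$. Let $\beta_r(m)$ be the proportion of the $m^{rn}$ residue classes for which it is characteristic. We can now prove the first main result.

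\begin{theorem}\label{main} Consider any nonzero $n$-D system, and let $r \geqslant r_0$.

\noindent (i) For almost all $\phi$, the sublattice $\bS_\phi$ is characteristic if and only if $\bS_\phi+m\Z^n$ is characteristic for every $m \geqslant 1$.

\noindent (ii) The set of $\phi$ for which $\bS_\phi$ is characteristic has a density, equal to
\[ \beta_r=\inf_{m \geqslant 1}\beta_r(m). \]

\noindent (iii) $\beta_r>0$ if and only if there is a transversal $\psi$ such that $\bS_\psi+m(\psi)\Z^n$ is characteristic.

\noindent In particular, these statements hold for a smooth system of dimension $d$ whenever $r \geqslant 2d+1$.
\end{theorem}
\pf Call $\phi$ good if it is transversal, if $\bS_\phi$ satisfies (a) and (b) of Proposition \ref{test}, and if $D \cap H_\phi \subset E$. Almost all $\phi$ are good. For (a), apply Lemma \ref{finite} (i) to the reduced variety of $V$, noting that nilpotents do not affect integrality. For (b), the projective variety defined by the cone $\overline{\Theta}$ has dimension less than $r$, so $r$ general linear forms have no common zero on it. The last condition follows from Proposition \ref{torsion}, applied to $\overline{D}$.

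Let $\mathcal{C}$ be the set of $\phi$ with $\bS_\phi$ characteristic, and $\mathcal{C}_m$ the set with $\bS_\phi+m\Z^n$ characteristic. Then $\mathcal{C} \subset \mathcal{C}_m$, and $\mathcal{C}_m$ has density $\beta_r(m)$. If $\phi$ is good and $m(\phi) \mid m$, then by (\ref{order}),
\[ H_\phi \cap D \subset H_\phi \cap T[m]=H(\bS_\phi+m\Z^n). \]
Proposition \ref{test} (i) therefore shows that
\begin{equation}\label{lift}
\text{if $\phi$ is good, $m(\phi) \mid m$ and $\phi \in \mathcal{C}_m$, then $\phi \in \mathcal{C}$.}
\end{equation}
Taking $m=m(\phi)$ proves (i).

The upper density of $\mathcal{C}$ is at most $\inf\beta_r(m)$. Given $\eta>0$, choose $m$ by Lemma \ref{sieve} (i). By (\ref{lift}), the lower density of $\mathcal{C}$ is at least $\beta_r(m)-\eta$. This proves (ii).

If $\beta_r>0$, then $\mathcal{C}$ contains a transversal matrix, which will serve as $\psi$. Conversely, given $\psi$, all the matrices of Lemma \ref{sieve} (ii) lie in $\mathcal{C}_{m(\psi)}$. By (\ref{lift}) the good ones lie in $\mathcal{C}$, so $\beta_r>0$. \eop

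\begin{corollary}\label{nonres} Let $r \geqslant r_0$. If the system has no resonances, then $\beta_r=1$. If all its resonances lie in $T[m]$, then $\beta_r=\beta_r(m)$, and there is a characteristic sublattice of rank at most $r$ if and only if $\beta_r(m)>0$.
\end{corollary}
\pf The set $E$ is finite, so we may take $m(\phi)=m$ for all $\phi$, and apply (\ref{lift}). If there are no resonances, we may take $m=1$. \eop

We next show that the threshold cannot be lowered for any scalar system.

\begin{theorem}\label{sharp} For a nonzero scalar system and $1 \leqslant r<r_0$, the set of $\phi$ for which $\bS_\phi$ is characteristic has density 0.
\end{theorem}
\pf Suppose that $r<\dim\Theta$. The image of $\Theta \setminus \{0\}$ in projective space contains an irreducible locally closed set of dimension $r$. A general linear space of codimension $r$ meets the closure of this set and misses its boundary. So condition (b) fails for almost all $\phi$.

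Otherwise $r \leqslant \dim D$. Choose an irreducible subvariety $W \subset T$ of dimension $r$, and a subvariety $W' \subsetneq W$, with $W \setminus W' \subset D \setminus \{1\}$. Fix $\eta>0$, and let $m$ be given by Corollary \ref{bounded} for $W'$. If $\bS_\phi$ is characteristic, then $W \cap H_\phi \subset W'$. So it suffices to prove that the $\phi$ with $W \cap H_\phi \subset T[m]$ have density 0. We do this by estimating in two ways the length of the fibre of $\phi:W \rightarrow (\C^*)^r$ over $1$.

Let $\zeta \in W \cap T[m]$, let $(\mathcal{O},\fm)$ be the local ring of $W$ at $\zeta$, and put $t_i=z_i/\zeta_i-1$. The graded ring of $\mathcal{O}$ has dimension $r$ and is generated by the $t_i$. By Noether normalization there is an $e$ such that, for some complex matrix $\phi$, the ideal generated by the $r$ forms $\langle\phi_j,t\rangle$ contains the part of degree $e$. This is an open condition, so it holds for almost all $\phi$. If $\zeta \in H_\phi$, then $z^{\phi_j}-1 \equiv \langle\phi_j,t\rangle$ modulo $\fm^2$, and by Nakayama's lemma the ideal of the fibre contains $\fm^e$. As $T[m]$ is finite, there is a constant $c$ such that, apart from a set of $\phi$ of density 0, the fibre has length at most $c$ whenever it lies in $T[m]$.

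On the other hand, for almost all $\phi$ the map is finite, and hence surjective. The length of every fibre is then at least the degree of $\C(W)$ over $K_\phi=\C(z^{\phi_1},\ldots,z^{\phi_r})$. Choose $r$ coordinates that are algebraically independent on $W$, and extend the lexicographic valuation of the field they generate to a valuation $v$ of $\C(W)$. The group $\Gamma=\{v(z^x) ~|~ x \in \Z^n\}$ is isomorphic to $\Z^r$. The determinant $b(\phi)$ of $v(z^{\phi_1}),\ldots,v(z^{\phi_r})$, in a basis of $\Gamma$, is a nonconstant polynomial in $\phi$. If $b(\phi) \neq 0$, then distinct monomials in the $z^{\phi_j}$ have distinct values, so $v(K_\phi^*)$ is a subgroup of $\Gamma$ of index $|b(\phi)|$. The degree is at least the ramification index, and hence at least $|b(\phi)|$. But $|b(\phi)|>c$ for almost all $\phi$. \eop

\noindent {\bf Example 4.1.} Let $\chi(t)=(t,t-2,t-16)$, for $t \neq 0,2,16$. We claim that {\it $\chi(t')/\chi(t)$ has finite order only if $t'=t$}. Suppose that $t' \neq t$, $t'=\zeta t$ and $t'-a=\zeta'(t-a)$, where $a \in \{2,16\}$ and $\zeta,\zeta'$ are roots of unity. Then $1,\zeta,\zeta'$ are distinct, and $t=a(1-\zeta')/(\zeta-\zeta')$. Let $v$ extend the 2-adic valuation to $\overline{\Q}$, with $v(2)=1$. A difference of distinct roots of unity has value in $[0,1]$, so $|v(t)-v(a)| \leqslant 1$. This cannot hold for both values of $a$, and the claim follows.

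Let $C$ be the image of $\chi$. The scalar system on $\Z^{3d}$ with laws $\sigma_{3i-1}-\sigma_{3i-2}+2$ and $\sigma_{3i}-\sigma_{3i-2}+16$, $1 \leqslant i \leqslant d$, has $V=C^d$. It is smooth and has no resonances. As $C$ is not a coset of a subtorus, $\dim D=2d$. Thus $r$ random vectors generate a characteristic sublattice with probability 0 if $r \leqslant 2d$, and with probability 1 if $r \geqslant 2d+1$.

\medskip
\noindent {\bf Example 4.2.} The laws $\sigma_{d+1}-1,\ldots,\sigma_n-1$ define a system with $r_0=d+1$. Here $\beta_r(m)$ is the probability that $r$ vectors generate $(\Z/m\Z)^d$, and $\beta_r=\prod_{j=r-d+1}^{r}\zeta(j)^{-1}$, where $\zeta$ is the Riemann zeta function. The laws $\sigma_1^2-1,\ldots,\sigma_n^2-1$ define a system with $r_0=1$, for which $\beta_r(2)=0$ whenever $r<n$. So resonances can lower the probability, and can also rule out any reduction in rank.

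\section{the least rank of a characteristic sublattice}

We now turn from the probability of a characteristic sublattice to its existence. All systems in this section are scalar and have rational coefficients. We specify them by their varieties, whose ideals can be computed by elimination from the descriptions that we give.

By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{m}, there is an integer polynomial with a parameter such that no algorithm decides for which integer values of the parameter it has an integer zero. Introduce a new unknown for each product needed to form its monomials. We obtain a computable family of systems of equations $\Sigma$, in a fixed number of unknowns $x_1,\ldots,x_s$, whose solvability in $\Z$ is undecidable, and in which each equation has the form
\[ \ell(x)\,x_j=\ell'(x). \]
Here $\ell,\ell'$ are integer polynomials of degree at most one, and $\ell$ may be 0. After doubling each equation, we may assume that all the coefficients of $\ell$ are even.

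Fix $r \geqslant 4$. Let $X$ be the free abelian group with basis $e_1,\ldots,e_r,p_1,\ldots,p_s,q_1,\ldots,q_s$, and let $X_0=\Z^r$ be the span of the $e_i$. We regard $X$ as the lattice of one-parameter subgroups of the torus $T_X=(\C^*)^{r+2s}$, so that a homomorphism $X \rightarrow \Z^r$ is the same as a homomorphism $T_X \rightarrow (\C^*)^r$. For $\ell=\ell_0+\sum\ell_ix_i$, put $\tilde\ell=\ell_0e_2+\sum\ell_iq_i$. The {\it pairs} of $\Sigma$ are
\[ (e_1,\,p_i), \qquad (e_2,\,q_i), \qquad (e_1+e_2,\ p_i+q_i), \qquad (e_1+\tilde\ell,\ p_j+\tilde\ell'), \]
for all $i$ and all equations of $\Sigma$.

\begin{lemma}\label{staudt} (i) Let $\psi$ be a homomorphism from $X$ to a free abelian group. Suppose that $\psi e_1$ is primitive, that $\psi e_1,\psi e_2$ are linearly independent, and that $\psi a,\psi b$ are linearly dependent for every pair $(a,b)$. Then $\Sigma$ has an integer solution.

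\noindent (ii) For an integer solution $x$, define $\psi_x:X \rightarrow X_0$ by $e_i \mapsto e_i$, $p_i \mapsto x_ie_1$, $q_i \mapsto x_ie_2$. Then for every pair $(a,b)$, the vector $\psi_xa$ is primitive and lies in $\langle e_1,e_2\rangle$, and $\psi_xb \in \Z\psi_xa$.
\end{lemma}
\pf (i) The first pairs give $\psi p_i=x_i\psi e_1$, with $x_i \in \Z$ as $\psi e_1$ is primitive. The second and third give $\psi q_i=x_i\psi e_2$. The last then say that $(1,\ell(x))$ and $(x_j,\ell'(x))$ are proportional. Part (ii) follows by substitution. \eop

We first treat ranks up to $2d$.

\begin{proposition}\label{low} Let $d+2 \leqslant r \leqslant 2d$. From $\Sigma$ one can compute a disjoint union $V \subset T_X$ of cosets of subtori of dimension $d$, whose system has a characteristic sublattice of rank at most $r$ if and only if $\Sigma$ has an integer solution.
\end{proposition}
\pf Put $u=e_r$ and $F=\langle e_3,\ldots,e_d\rangle$. Let $F' \subset F$ be spanned by $2d-r$ of these $d-2$ vectors, and let $U=F'+\Z u$, which has rank $2d-r+1<d$. Let $\mathcal{L}$ consist of the following saturated sublattices of $X$ of rank $d$:
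\begin{enumerate}
\item all those that contain $U$ and are spanned by some of the $e_i$;
\item for each class in $X_0/2X_0$, one that lies in $X_0$, contains $U$, and meets this class;
\item $F+\langle a,\ b+u\rangle$, for each pair $(a,b)$.
\end{enumerate}
Let $T_L$ be the subtorus defined by $L \in \mathcal{L}$. Choose points $c_L \in T_X$ whose coordinates, taken all together, are distinct primes, and let $V=\bigcup c_LT_L$. For $L \neq L'$, the point $c_L/c_{L'}$ lies in no proper algebraic subgroup. Both lattices contain $F'$, so $\dim T_LT_{L'} \leqslant r<\dim T_X$, and the cosets are disjoint.

As a characteristic sublattice can be enlarged, we need only consider $\phi:X \rightarrow \Z^r$ of rank exactly $r$. The images of two of the cosets meet if and only if $c_L/c_{L'} \in T_LT_{L'}H_\phi$, that is, if and only if this group is all of $T_X$. Hence $\phi$ is a closed immersion on $V$ if and only if
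\begin{itemize}
\item[($\alpha$)] $\phi$ maps each $L \in \mathcal{L}$ isomorphically onto a saturated sublattice of $\Z^r$, and
\item[($\beta$)] $\phi(L+L')$ has rank less than $r$ for all $L,L' \in \mathcal{L}$.
\end{itemize}

If $x$ is a solution of $\Sigma$, take $\phi=\psi_x$. It is the identity on the lattices of types (1) and (2), and maps one of type (3) onto $F+\langle\psi_xa,u\rangle$. So ($\alpha$) holds. Every image contains $U$, so the sum of two has rank at most $2d-(2d-r+1)=r-1$, and ($\beta$) holds.

Conversely, let $\phi$ satisfy ($\alpha$) and ($\beta$). By ($\alpha$) for type (2), $\phi$ is injective on $X_0$ modulo 2, so the $\phi e_i$ are a basis of $\Q^r$. We claim that $\phi u \in \Q\phi(L)$ for every $L \in \mathcal{L}$. If not, the space $\Q\phi(L+\Z u)$ has dimension $d+1$, and it contains $\phi(U)$. Choose $r-d-1$ of the $e_i$ whose images span a complement to it. Together with $U$ they span a lattice $L'$ of type (1), and this contradicts ($\beta$).

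Let $\psi$ be $\phi$ followed by the quotient map to $\Z^r/\phi(F+\Z u)$. As $F+\langle u,e_1\rangle$ is of type (1), this quotient is free and $\psi e_1$ is primitive. The vectors $\psi e_1,\psi e_2$ are independent. For $L$ of type (3), the claim shows that $\psi(L)$ has rank one, so $\psi a,\psi b$ are dependent. By Lemma \ref{staudt} (i), $\Sigma$ has a solution. \eop

For $r>2d$ condition ($\beta$) is empty, and we need another way to force a linear dependence. We obtain it from reduction modulo 2. Let $R$ be the set of vectors in $X_0$, other than $2e_3$, whose third coordinate is 1 or 2 and whose other coordinates are 0 or 1. It represents each nonzero class of $X_0/2X_0$ once. The {\it triples} of $\Sigma$ are
\begin{itemize}
\item $(e,0,0)$, for $e \in R \cup \{e_1\}$;
\item $(e,a,b)$, for each pair $(a,b)$ and each $e \in R$ with $e \not\equiv a \pmod{2X}$.
\end{itemize}
A homomorphism $\psi:X \rightarrow \Z^l$ {\it splits} the triple $(e,a,b)$ if there is a homomorphism $\lambda:\Z^l \rightarrow \Z$ with $\lambda\psi e=1$ and $\lambda\psi a=\lambda\psi b=0$.

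\begin{lemma}\label{split} The identity of $X$ splits every triple. Some $\psi:X \rightarrow \Z^r$ splits every triple if and only if $\Sigma$ has an integer solution.
\end{lemma}
\pf The vectors in $R \cup \{e_1\}$ are primitive. In a triple of the second kind, $e$ and $a$ are independent modulo 2 by their choice. They are independent modulo every odd prime, as $a$ is primitive and does not involve $e_3$. Moreover some $p_i$ or $q_i$ that is absent from $e$ and $a$ has coefficient 1 in $b$. So $e,a,b$ are part of a basis of $X$, which proves the first statement.

Let $x$ be a solution. As the coefficients of each $\ell$ are even, $\psi_xa \equiv a \pmod{2X}$. The argument just given shows that $e,\psi_xa$ are part of a basis of $X_0$. Since $\psi_xb \in \Z\psi_xa$, the map $\psi_x$ splits every triple.

Conversely, suppose that $\psi:X \rightarrow \Z^r$ splits every triple. By the triples of the first kind, $\psi e_1$ is primitive and $\psi$ induces a bijection $X_0/2X_0 \rightarrow \Z^r/2\Z^r$. In particular $\psi e_1,\psi e_2$ are independent. Suppose that $\psi a,\psi b$ are independent for some pair, and let $G$ be the saturation of their span. It meets three nonzero classes modulo 2, so there is $e \in R$ with $e \not\equiv a \pmod{2X}$ and $\psi e \in G+2\Z^r$. A form $\lambda$ that vanishes on $\psi a$ and $\psi b$ vanishes on $G$, and then $\lambda\psi e$ is even. This is a contradiction, and Lemma \ref{staudt} (i) applies. \eop

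We now realise the triples as resonances of a variety. The proof uses the sampling theorem.

\begin{proposition}\label{high} Let $d \geqslant 3$ and $r \geqslant 2d+1$. From $\Sigma$ one can compute a smooth subvariety $V$ of pure dimension $d$, in a torus of dimension independent of $\Sigma$, whose system has a characteristic sublattice of rank at most $r$ if and only if $\Sigma$ has an integer solution. If $d \geqslant 4$, then $V$ is irreducible.
\end{proposition}
\pf Suppose first that $d \geqslant 4$. We use variables $y=(y_1,\ldots,y_{d-1})$ and $t$. Number the triples $\nu=1,\ldots,\tau$. If the $\nu$-th is $(e,a,b)$, let $\iota_\nu(y)=y_1^ey_2^ay_3^b \in T_X$. A homomorphism $\psi$ splits this triple if and only if the character $y_1$ factors through $\psi \circ \iota_\nu$. This holds if and only if $y_1=1$ on the kernel of $\psi \circ \iota_\nu$, and it suffices to check this at points of finite order, as they are dense in the kernel.

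By Lagrange interpolation in $t$, choose $g=(g_1,\ldots,g_{r+2s})$ and $g_0$, with all $g_i \in \Q[y^{\pm1},t]$, such that for every $\nu$,
\[ g(y,\nu)=\iota_\nu(y), \qquad g(y,-\nu)=(1,\ldots,1), \qquad (g_0g_1\cdots g_{r+2s})(y,\pm\nu)=1. \]
Put $w=(y_1-1)g_0g_1\cdots g_{r+2s}$ and $\gamma(t)=t\prod_\nu(t^2-\nu^2)$. With $\chi$ as in Example 4.1, define
\[ \rho(y,t)=\big(\chi(y_1),\ldots,\chi(y_{d-1}),\ \chi(t^2+17),\ \chi(\gamma(t)+1),\ w\big). \]
Let $Y \subset (\C^*)^{d-1} \times \C$ be the open set where no coordinate of $\rho$ vanishes. Then $\rho$ maps $Y$ to $T'=(\C^*)^{3d+4}$, and $g$ maps $Y$ to $T_X$. The points $(y,\pm\nu)$ lie in $Y$ exactly when $y_1 \neq 1$ and no $y_i$ is 2 or 16.

The coordinate ring of $Y$ is generated by $t$ over the image of that of $T'$, and $t^2$ lies in this image. So $\rho$ is finite. It is injective on tangent spaces, because $2t$ and $\gamma'(t)$ have no common zero. Further,
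\begin{itemize}
\item[($*$)] the images under $\rho$ of two distinct points of $Y$ differ by a point of finite order only if the points are $(y,\nu)$ and $(y,-\nu)$, for some $y$ and $\nu$; and such points have equal images.
\end{itemize}
Indeed, if the points are $(y,t)$ and $(y',t')$, then Example 4.1 gives $y=y'$, $t^2=t'^2$ and $\gamma(t)=\gamma(t')$. Thus $t'=-t \neq 0$, and $\gamma(t)=0$ as $\gamma$ is odd. At both points $w=y_1-1$.

For $\psi:X \rightarrow \Z^l$, consider $j_\psi=(\psi \circ g,\rho):Y \rightarrow (\C^*)^l \times T'$. It is finite and injective on tangent spaces, so it is a closed immersion as soon as it is injective. By ($*$), it is injective if and only if $\psi(\iota_\nu(y)) \neq 1$ whenever $(y,\nu) \in Y$. By the first paragraph, this holds if and only if $\psi$ splits every triple. In particular $j_{\rm id}$ is a closed immersion, by Lemma \ref{split}. Let $V=j_{\rm id}(Y) \subset T_X \times T'$. It is smooth and irreducible of dimension $d$.

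Suppose that a homomorphism $\phi:T_X \times T' \rightarrow (\C^*)^r$ is a closed immersion on $V$, and let $\psi$ be its restriction to $T_X$. For $(y,\nu) \in Y$, the distinct points $j_{\rm id}(y,\pm\nu)$ have ratio $(\iota_\nu(y),1)$, so $\psi(\iota_\nu(y)) \neq 1$. Hence $\psi$ splits every triple, and $\Sigma$ has a solution.

Conversely, suppose that $\Sigma$ has a solution, and let $\psi:X \rightarrow \Z^r$ split every triple. Then $\psi \times {\rm id}$ maps $V$ isomorphically onto the subvariety $V'=j_\psi(Y)$ of $(\C^*)^r \times T'$. The scalar system of $V'$ is smooth, so its threshold is at most $2d+1 \leqslant r$. By ($*$), its resonances all lie in $(\C^*)^r \times \{1\}$. The projection $\pi$ to the first factor is injective on this subtorus. So $\pi$ is transversal, and its kernel contains no resonance. By Proposition \ref{test} (ii), every full rank sublattice containing $\bS_\pi$ is characteristic for $V'$. Theorem \ref{main} (iii) now gives a homomorphism to $(\C^*)^r$ that is a closed immersion on $V'$. Its composite with $\psi \times {\rm id}$ is a closed immersion on $V$.

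For $d=3$, take the variety $Y$ above with three variables $y_i$, and replace it by its closed subvariety $t \in \{\pm1,\ldots,\pm\tau\}$. This is smooth of pure dimension 3, and the argument is unchanged. \eop

The two propositions prove our second main result.

\begin{theorem}\label{undec} Let $d \geqslant 3$ and $r \geqslant d+2$, or let $(d,r)=(2,4)$. There is an $n$ for which no algorithm decides, given the laws of a smooth scalar system of dimension $d$ on $\Z^n$ with rational coefficients, whether the system has a characteristic sublattice of rank at most $r$. If $d \geqslant 4$ and $r \geqslant 2d+1$, this remains true for irreducible systems. In particular, the least rank of a characteristic sublattice is not computable.
\end{theorem}

\begin{corollary} Let $d \geqslant 4$ and $r \geqslant 2d+1$. There is a smooth irreducible scalar system of dimension $d$ with $\beta_r(m)>0$ for every $m$, which has no characteristic sublattice of rank at most $r$.
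\end{corollary}
\pf By Lemma \ref{onto}, whether a given sublattice is characteristic is a question of subalgebra membership, which Gr\"obner bases decide. Search simultaneously for a characteristic $\bS_\phi$ and for an $m$ with $\beta_r(m)=0$. The searches cannot both succeed. If the corollary were false, one of them would always succeed, contrary to Theorem \ref{undec}. \eop

Thus the last assertion of Corollary \ref{nonres} does not extend to all systems with infinitely many resonances, even when every modulus is taken into account.

\section{Concluding Remarks}

The sublattice on which the laws of a system can be written has a unique coarsest choice, by \cite{ps}. The sublattices on which its trajectories can be sampled behave differently. From rank $r_0$ onwards, almost all of them are governed by congruences, and for scalar systems they are rare below that rank. The exceptional ones are complicated enough to encode Hilbert's tenth problem.

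Some questions remain open. For systems with several attributes, $r_0$ is only a sufficient rank, since two exponential trajectories can also be told apart by their amplitudes; we have not determined the exact threshold. Theorem \ref{undec} says nothing about rank $d+1$, about curves, or about surfaces in rank at least 5. Finally, our proofs require characteristic zero. Over the algebraic closure of a finite field every point of $T$ has finite order, so Laurent's theorem fails, and a different argument would be needed.

\begin{thebibliography}{99}

\bibitem{als} F. Amoroso, L. Leroux and M. Sombra, Overdetermined systems of sparse polynomial equations, arXiv:1307.5788.

\bibitem{b} D. N. Bernstein, The number of roots of a system of equations, {\it Funct. Anal. Appl.} 9 (1975), 183--185.

\bibitem{bg} R. Bieri and J. R. J. Groves, The geometry of the set of characters induced by valuations, {\it J. Reine Angew. Math.} 347 (1984), 168--195.

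\bibitem{bmz1} E. Bombieri, D. Masser and U. Zannier, Intersecting a curve with algebraic subgroups of multiplicative groups, {\it Int. Math. Res. Not.} (1999), 1119--1140.

\bibitem{bmz2} E. Bombieri, D. Masser and U. Zannier, Anomalous subvarieties -- structure theorems and applications, {\it Int. Math. Res. Not.} (2007), rnm057.

\bibitem{c} M. Christ, J. Demmel, N. Knight, T. Scanlon and K. Yelick, On H\"older--Brascamp--Lieb inequalities for torsion-free discrete Abelian groups, arXiv:1510.04190.

\bibitem{d} E. Delsinne, Le probl\`eme de Lehmer relatif en dimension sup\'erieure, {\it Ann. Sci. \'Ec. Norm. Sup\'er.} (4) 42 (2009), 981--1028.

\bibitem{dg} G. A. Dill and F. Gallinaro, Likely intersections in powers of the multiplicative group, arXiv:2506.07550.

\bibitem{do} G. A. Dill and N. Ottolini, On the Zilber--Pink conjecture for complex semiabelian varieties, arXiv:2612.22379.

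\bibitem{e} T. Ekedahl, An infinite version of the Chinese remainder theorem, {\it Comment. Math. Univ. St. Pauli} 40 (1991), 53--59.

\bibitem{h} P. Habegger, On the bounded height conjecture, {\it Int. Math. Res. Not.} (2009), 860--886.

\bibitem{khn} R. E. Kalman, Y. C. Ho and K. S. Narendra, Controllability of linear dynamical systems, {\it Contrib. Differential Equations} 1 (1963), 189--213.

\bibitem{l} M. Laurent, \'Equations diophantiennes exponentielles, {\it Invent. Math.} 78 (1984), 299--327.

\bibitem{m} Yu. V. Matiyasevich, {\it Hilbert's Tenth Problem}, MIT Press, 1993.

\bibitem{mp} M. Mukherjee and D. Pal, On minimality of initial data required to uniquely characterize every trajectory in a discrete $n$-D system, {\it SIAM J. Control Optim.} 59 (2021).

\bibitem{ps} D. Pal and S. Shankar, The coarsest lattice that determines a discrete multidimensional system, arXiv:2107.01368.

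\bibitem{p} B. Poonen, Squarefree values of multivariable polynomials, {\it Duke Math. J.} 118 (2003), 353--373.

\bibitem{v} M. E. Valcher, Characteristic cones and stability properties of two-dimensional autonomous behaviors, {\it IEEE Trans. Circuits Syst. I} 47 (2000), 290--302.

\end{thebibliography}

\end{document}
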